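# Competing with the Bayes-Optimal Policy in Graphical Bandits Without the Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian bandits in which playing an action also reveals the rewards of its neighbors in a graph that changes over time and is never disclosed. In the minimax sense, knowing the graphs is worth at most logarithmic factors. We determine what it is worth prior by prior. The loss is the expected number of suboptimal plays, and the benchmark is the Bayes-optimal policy that knows every graph in advance. Let $\beta$ bound the independence numbers. For Bernoulli rewards and any independent prior, a variant of Thompson Sampling is $\tilde O(\beta^2)$-competitive. No policy without the graphs improves on this by more than logarithmic factors. For general rewards, the optimal ratio over $T$ rounds is $\exp(\Theta(\sqrt{\log T\log\beta}))$, and vanilla Thompson Sampling nearly attains it on independent priors. For each time-invariant graph, we determine the ratio of vanilla Thompson Sampling up to a universal constant.

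## 1 Introduction

**Table 1: Competitive ratios for mistakes.** Priors are independent unless noted. Additive terms are given in the theorems.

| Graphs | Rewards | Algorithm | Upper bound | Lower bound without the graphs |
|---|---|---|---|---|
| No edges | general | TS (Sellke and Valiant, 2026) | $2$ | – |
| Time-invariant | general | TS-N (Theorem 1) | $8(\sigma(G)+1)$ | $\Omega(\sigma)$ |
| Time-variant | Bernoulli | TS-C (Theorem 3) | $O(\beta^2\log^5(KT))$ | $\Omega(\beta^2/\log^2\beta)$ |
| Time-variant | general | TS-N (Theorem 2) | $e^{O(\sqrt{\log T\log(\beta\log T)})}$ | $e^{\Omega(\sqrt{\log T\log\beta})}$ |
| Time-variant | general, any prior | TS-C (Theorem 4) | $e^{O(\sqrt{\log T\log\beta})}$ | $e^{\Omega(\sqrt{\log T\log\beta})}$ |

A multi-armed bandit policy repeatedly chooses among $K$ actions with unknown reward distributions. In a graphical bandit, each choice also reveals the rewards of neighboring actions. A marketer who sends an offer to one user, for example, may learn how that user's friends would have responded. The platform decides which responses are passed on, and need not explain its choices.

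Liu, Zheng and Shroff (2018) showed that Thompson Sampling, mixed with uniform exploration in the directed case, has Bayesian regret $\tilde O(\sqrt{\beta T})$ without seeing the graphs. This matches the lower bound for a known graph. However, the comparison concerns only the hardest prior. On a given prior, a policy that knows the graphs may make only a bounded number of mistakes.

We ask whether a policy without the graphs can stay close to the best fully informed policy on *every* prior and *every* graph sequence. For regret, the answer is no: the ratio can be of order $K$ when $\beta=3$ (Proposition 3). We therefore count mistakes, that is, plays of a suboptimal action, following Guha and Munagala (2014). Our contributions are summarized in Table 1.

- Our main result is that for Bernoulli rewards and independent priors, the price of not knowing the graphs is $\tilde\Theta(\beta^2)$ (Theorems 3 and 5). The algorithm, TS-C, handles arbitrary directed graph sequences and is not told $\beta$. The lower bound uses undirected graphs and hides a single bit.
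- For general rewards, no ratio polynomial in $\beta$ and $\log(KT)$ is possible. The optimal ratio is $\exp(\Theta(\sqrt{\log T\log\beta}))$, even if the prior is correlated (Theorems 4 and 6).
- Vanilla Thompson Sampling (TS-N) is $T^{o(1)}$-competitive on independent priors whenever $\beta=T^{o(1)}$ (Theorem 2). On a time-invariant graph $G$ its ratio is $\Theta(\sigma(G))$, where $\sigma$ is a local version of the maximum acyclic subgraph number (Theorem 1).

### 1.1 Related Work

Mannor and Shamir (2011) introduced graph feedback. Minimax rates for disclosed graphs were refined by Alon et al. (2015), Eldowa et al. (2023) and Kocák and Carpentier (2023). Cohen, Hazan and Koren (2016) introduced undisclosed graphs and proved minimax and gap-dependent bounds for stochastic rewards. Our exploration distribution is a smoothed form of their AlphaSample routine. Lykouris, Tardos and Wali (2020) proved gap-dependent bounds for TS-N on fixed undirected graphs, and the proof of Theorem 1 adapts their layering technique. None of these works compares a policy with the Bayes-optimal one.

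The closest work is that of Sellke and Valiant (2026). They proved the conjecture of Guha and Munagala (2014) that Thompson Sampling is 2-competitive for mistakes when there are no side observations. Propositions 1 and 2 build on their device of swapping unobserved arms between independent worlds. A similar device appears in O'Donnell et al. (2005). Their argument also uses the fact that a play can be postponed without changing what it reveals. This fails for time-variant graphs, and our lower bounds show that the answer changes as a result.

## 2 Problem Formulation

### 2.1 Stochastic Bandit Model

Let $\mathcal K=\{1,\dots,K\}$, with $K,T\ge2$. Reward distributions $(p_u)_{u\in\mathcal K}$ on $[0,1]$ are drawn from a known prior. Given these distributions, rewards are independent across actions and rounds. The prior is *independent* if the $p_u$ are independent. Let $\theta_u$ be the mean of $p_u$, and let $A^*$ be the action with the largest mean. Ties always favor the smaller index.

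We index rewards by observation count, so the $i$-th observation of $u$ returns $Y_{u,i}$. This does not change the law of any policy's history. We call $X_u=(\theta_u,Y_{u,1},Y_{u,2},\dots)$ the *tape* of $u$.

### 2.2 Graph Feedback Model

Directed graphs $G_1,\dots,G_T$ on $\mathcal K$, containing all self-loops, are fixed in advance. Playing $v$ in round $t$ yields one observation of each $u$ with $v\to u$ in $G_t$. Write $\beta_0(G)$ for the independence number and $mas(G)$ for the size of a largest induced acyclic subgraph, ignoring self-loops. Set $\beta=\max_t\beta_0(G_t)$.

**Definition 1** (Local acyclic number). $\sigma(G)=\max_v mas\big(G[\{u:v\to u\}]\big)$.

For undirected graphs, $\sigma(G)$ is the largest size of an independent set inside a neighborhood, so $\sigma(G)\le\beta_0(G)$.

**Lemma 1** (Motzkin and Straus, 1965). *For every $\phi\in\mathbb R_+^K$,*
$$\sum_{v\to u}\phi(v)\phi(u)\ge\frac{(\sum_u\phi(u))^2}{2\beta_0(G)}.$$

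The cited result is the undirected inequality, without the factor 2. Forgetting orientations at most doubles the left side.

### 2.3 Randomized Policies

Let $A_t$ be the action in round $t$. Let $\mathcal F_t$ be the history before that round, including past randomization, and let $N_t(u)$ count the earlier observations of $u$. Under an independent prior, the tapes remain independent given $\mathcal F_t$. Define
$$M(\pi)=\mathbb E\sum_{t\le T}\mathbb 1\{A_t\ne A^*\},\qquad M^*=\inf_\pi M(\pi).$$
The infimum is over policies that know the entire graph sequence. A policy *without the graphs* knows only the prior, $T$ and its own observations. If all gaps lie in $[\Delta_{\min},\Delta_{\max}]$, then the Bayesian regret lies between $\Delta_{\min}M(\pi)$ and $\Delta_{\max}M(\pi)$.

### 2.4 Thompson Sampling

Let $\alpha_t(u)=\mathbb P(A^*=u\mid\mathcal F_t)$. TS-N draws $A_t$ from $\alpha_t$. Put
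$$m_t=1-\sum_u\alpha_t(u)^2,\qquad w_t=1-\max_u\alpha_t(u).$$
These are the error probabilities of a posterior sample and of the best guess. They satisfy $w_t\le m_t\le2w_t$.

## 3 Vanilla Thompson Sampling

We first show that, under an independent prior, $A^*$ cannot be guessed well before its likely rivals have been inspected. A *query process* outputs finitely many pairs $(Q_s,B_s)$, each consisting of a set $Q_s\subseteq\mathcal K$ and a label $B_s\in\mathcal K$, subject to three conditions:

1. Each pair is determined by an independent seed and the tapes of the actions in earlier sets.
2. $B_s\in Q_s$ unless $Q_s$ is empty.
3. The last set is $\mathcal K$.

Let $g(u)$ be the label of the first set containing $u$.

**Proposition 1.** *If the tapes are independent and $A^*$ has law $\alpha$, every query process satisfies*
$$1-\sum_u\alpha(u)^2\le8\sum_u\alpha(u)\,\mathbb P(g(u)\ne A^*).$$

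We apply this inequality to a simulation of the benchmark policy.

**Theorem 1.** *Suppose $G_t=G$ for all $t$. For every independent prior and horizon,*
$$M(\text{TS-N})\le8(\sigma(G)+1)M^*.$$
*For no graph $G$ can the factor be replaced by one smaller than $\sigma(G)-1$.*

Thus TS-N is constant-competitive on unit disk graphs and line graphs, regardless of their degrees or independence numbers.

When the graphs vary, a mistake can forfeit observations that the benchmark receives for free. Recovering them takes further mistakes, which forfeit further observations. To bound this cascade, define for integers $\lambda\ge2$
$$J_\lambda=\left\lceil\sqrt{2\log T/\log\lambda}\right\rceil,\qquad \rho(\lambda)=J_\lambda\lambda^{J_\lambda}\le J_\lambda\lambda\, e^{\sqrt{2\log T\log\lambda}}.$$

**Theorem 2.** *For every independent prior and graph sequence,*
$$M(\text{TS-N})=O\big(\rho(400\beta\lceil\log_2 2T\rceil^2)\,(M^*+1)\big).$$

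All implied constants in this paper are universal.

## 4 Thompson Sampling with Exploration

The TS-U algorithm of Liu, Zheng and Shroff explores uniformly at a predetermined rate. Our variant, TS-C, ties the rate to $w_t$ and favors actions with low observation counts.

**Algorithm 1: TS-C.** Start with $D_1(u)=0$ for all $u$. In round $t$:

1. Compute $\alpha_t$ and a rate $\epsilon_t$, and draw $\tilde A_t\sim\alpha_t$.
2. With probability $\epsilon_t$, *explore*: play $u$ with probability proportional to $e^{-D_t(u)}$. Otherwise play $\tilde A_t$.
3. Update the posterior with all observations. If the round explored, increase $D(u)$ by one for every observed $u$.

Define
$$L=4\log(2KT),\qquad\delta=\frac1{16L},\qquad n_t=\min_uD_t(u),\qquad\Gamma_t=\sum_{r<t}\epsilon_r.$$
For Bernoulli rewards we use the rate
$$\epsilon_t=\min\Big\{\frac\delta8,\ \Lambda_tw_t\Big\},\qquad\Lambda_t=2^{12}L^2\Big(1+\frac{\Gamma_t}{n_t+L}\Big).\tag{1}$$
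The fraction in $\Lambda_t$ measures how much exploration it has taken to observe every action. It stands in for the unknown $\beta$.

**Theorem 3.** *For Bernoulli rewards, every independent prior and every graph sequence, TS-C with rate (1) satisfies*
$$M(\text{TS-C})=O\big(\beta^2\log^5(KT)\,(M^*+1)\big).$$

The two parts of (1) work together to stop the cascade. The multiplier $\Lambda_t$ lets the algorithm recover lost observations faster than wrong posterior samples lose new ones. The cap ensures that exploration itself forfeits only a small fraction of each action's observations. The next result shows that this fraction is harmless, even when it is lost on all $K$ actions at once.

Let $\mathcal F_t^+$ be generated by $\mathcal F_t$, the next $\lfloor\delta N_t(u)\rfloor$ rewards on every tape $u$, and an independent seed.

**Proposition 2.** *For Bernoulli rewards and an independent prior, there is an $\mathcal F_t$-measurable $\xi_t\ge0$ with $\mathbb E\xi_t\le2KTe^{-L}$ such that every $\mathcal F_t^+$-measurable event $C$ and guess $g$ satisfy*
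$$w_t\le9\,\mathbb P(C,\ g\ne A^*\mid\mathcal F_t)+64\,w_t\,\mathbb P(C^c\mid\mathcal F_t)+138\,\xi_t.$$

For general rewards, a single missing observation can matter. In that case a simpler rate suffices, and the prior need not be independent.

**Theorem 4.** *For every prior and graph sequence, TS-C with $\epsilon_t=w_t$ satisfies*
$$M(\text{TS-C})=O\big(\rho(13\beta)\,(M^*+\log K)\big).$$

## 5 Lower Bounds

In the next two theorems, the two graph sequences differ only in round 1. The bounds hold even if the policy is told both sequences.

**Theorem 5.** *For every large $d$, let $K=d^2+d+2$ and $T=d^7$. There are an independent Bernoulli prior and two undirected graph sequences, each with $\beta\le2d+2$ and $M^*\le5$, such that every policy $\pi$ without the graphs has*
$$M(\pi)=\Omega(d^2/\log^2d)$$
*on one of them.*

**Theorem 6.** *Let $d\ge4$ be even, $J\ge1$, $K=dJ+3$ and $T\ge(d/2)^{(J+2)^2}$. There are an independent prior and two undirected graph sequences, each with $\beta\le d+1$ and $M^*\le J+1$, such that every policy $\pi$ without the graphs has*
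$$M(\pi)\ge\tfrac15(d/2)^J$$
*on one of them.*

Take $J$ as large as possible. Theorems 4 and 6 then show that the best ratio to $M^*+\log K$ is $\exp(\Theta(\sqrt{\log T\log\beta}))$ for $5\le\beta\le T^c$, where $c>0$ is a universal constant.

The last result shows that no policy without the graphs improves on Theorem 1 as a function of $\sigma$, beyond a constant. It also rules out an analogue of our theorems for regret.

**Proposition 3.** *Let $n\ge1$, let $p\ge2n$ be even, and set $K=n+p+1$ and $T=p^2$. There are an independent Bernoulli prior and a random time-invariant graph with $\sigma=n+1$ and $\beta=n+2$ with the following property. A policy knowing the graph makes at most one mistake and has regret at most $(n+1)/p$. Every policy without it has, in expectation, at least $n/4$ mistakes and regret at least $1/8$.*

## 6 Conclusion

Prior by prior, the cost of undisclosed graphs depends on features that minimax regret does not distinguish. It is at most linear in the independence number for a fixed undirected graph. It is quadratic, up to logarithms, for time-variant graphs with Bernoulli rewards. With general rewards, it grows faster than any power of $\log T$.

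We have not optimized the logarithms in Theorem 3 or the constant in the exponent of Theorem 4. We also leave open the exact ratio of vanilla Thompson Sampling for Bernoulli rewards on time-variant graphs.

## Appendix

In the upper bounds, fix any policy $\pi$ that knows the graphs. Run it on the same tapes as the algorithm, with an independent seed. Write $B_t$ for its actions, $N_t^\pi(u)$ for its observation counts before round $t$, and $M^\pi=M(\pi)$. It suffices to prove each bound with $M^\pi$ in place of $M^*$.

### A Proof of Proposition 1

Let $X,X',X''$ be independent copies of the tapes, with best actions $a,a',a''$. Rank the copies by their best mean, then by the index rule, then uniformly at random. Let $E$ be the event that $X$ ranks last. Run the process on $X$, and let $s(u)$ be the index of the first set containing $u$. Put
$$x=\mathbb P(g(a'')\ne a),\qquad P_1=\mathbb P(E,\ a'\ne a''),\qquad P_2=\mathbb P(E,\ a'=a''\ne a).$$
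We must show that $\mathbb P(a'\ne a'')\le8x$. Splitting according to which copy ranks last gives
$$\mathbb P(a'\ne a'')=P_1+2\,\mathbb P(E,\ a\ne a'')\le3P_1+2P_2.$$

Let $S$ be the union of the sets before step $s(a'')$. Form a hybrid that equals $X$ on $S$ and $X'$ elsewhere. The label $g(a'')$ is determined before any tape outside $S$ is read. Its joint law with the hybrid therefore equals its joint law with $X$. On $E\cap\{a'\notin S\}$, the hybrid's best action is $a'$. Hence
$$x\ge\mathbb P\big(E,\ s(a')\ge s(a''),\ g(a'')\ne a'\big).$$

Suppose $a'\ne a''$. If $s(a')>s(a'')$, then $g(a'')\ne a'$, because labels belong to their sets. If $s(a')=s(a'')$, the common label differs from one of the two actions. So the last two conditions in the display hold for at least one ordering of $X'$ and $X''$. By symmetry,
$$x\ge P_1/2+\mathbb P(E,\ a'=a''\ne g(a'')).$$
Also $x\ge\mathbb P(a''=g(a'')\ne a)$. It follows that $P_1\le2x$ and $P_1/2+P_2\le2x$, which give $3P_1+2P_2\le8x$. ∎

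### B Proof of Theorem 1

Create bins $1,\dots,T$ with labels $B_1,\dots,B_T$. Add a bin $T+1$ with label $B_R$, where $R$ is independent and uniform on $\{1,\dots,T\}$. We place the plays of TS-N into the bins as they occur.

At time $t$, for $s\le T$, let $O_s$ be the set of out-neighbors of $B_s$ observed by no play already in bin $s$. Set $Q_s=O_s\cup\{B_s\}$ if $O_s\neq\emptyset$, and $Q_s=\emptyset$ otherwise. Set $Q_{T+1}=\mathcal K$. Place $A_t$ in the first bin whose set contains it.

Each bin $s\le T$ receives at most $\sigma(G)$ plays. Indeed, placing $B_s$ in it empties $O_s$, so every play except possibly the last belongs to $O_s$ on arrival. Replace the last play by any member of $O_s$ at its arrival. This gives distinct out-neighbors of $B_s$ with no arc from an earlier one to a later one, which form an acyclic set.

Given $\mathcal F_t$, the sets and labels form a query process. The contents of the first $s$ bins depend only on $B_1,\dots,B_s$ and the past plays. If $u\notin Q_1\cup\dots\cup Q_{s-1}$, every earlier bin whose label observes $u$ holds a play that observed $u$. Thus $N_s^\pi(u)\le N_t(u)$, and computing $B_s$ requires no new entry of tape $u$.

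Given $\mathcal F_t$, the action $A_t\sim\alpha_t$ is independent of the tapes and seeds. By Proposition 1, $\mathbb Em_t$ is at most 8 times the probability that $A_t$ enters a bin whose label is not $A^*$. Summing over $t$,
$$M(\text{TS-N})\le8\big(\sigma(G)M^\pi+T\,\mathbb P(B_R\ne A^*)\big)=8(\sigma(G)+1)M^\pi.$$

For the lower bound, choose out-neighbors $u_1,\dots,u_\sigma$ of some $v$, with no arc from an earlier one to a later one. Let rewards equal their means. Independently, give $u_i$ mean $i/\sigma$ with probability $\eta^{i-1}$, and mean 0 otherwise. All other means are 0. Playing $v$ once reveals everything, so $M^*\le1$.

Take $T=\lceil\eta^{-\sigma}\rceil$ and let $\eta\to0$. With probability tending to one, $A^*=u_1$. On that event, an unobserved $u_i$ is played with probability $(1-o(1))\eta^{i-1}$ per round. With probability tending to one, TS-N therefore plays $u_2,\dots,u_\sigma$ in this order, making $\sigma-1$ mistakes. ∎

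### C Proof of Theorem 2

**Lemma 2.** *Suppose $F(1)\le1\le A$ and $F(t)\le\lambda F(s)+(\lambda+t/s)A$ for all $1\le s<t\le T$. Then $F(T)\le3\rho(\lambda)A$.*

*Proof.* Let $t_j=\min\{T,\lambda^{j(j+1)/2}\}$. Until $t_j$ reaches $T$, we have $F(t_j)\le\lambda F(t_{j-1})+2\lambda^jA$, and hence $F(t_j)\le(2j+1)\lambda^jA$. It reaches $T$ by $j=J_\lambda$. ∎

Let $F(t)=\mathbb E\sum_{r\le t}m_r$. Fix $s$, and let $k$ count the rounds up to $s$ in which TS-N and $\pi$ differ. Then $\mathbb Ek\le F(s)+M^\pi$. For $r>s$, put $N'_r(u)=N_r(u)-N_{s+1}(u)$.

Given $\mathcal F_r$, simulate the first $s$ actions of $\pi$. Whenever an unread entry of tape $u$ is needed, output $(\{u\},u)$. Finish with $(\mathcal K,B_R)$, where $R$ is uniform on $\{1,\dots,s\}$. Since $N_s^\pi(u)\le N_{s+1}(u)+k$, only actions with $N_r'(u)<k$ appear as singletons. Proposition 1 gives
$$F(t)-F(s)\le8\,\mathbb EV_k+\frac{8t}{s}M^\pi,\qquad\text{where }V_j=\sum_{r=s+1}^T\alpha_r(\{u:N'_r(u)<j\}).\tag{2}$$

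Fix $j\ge1$. Let $\phi_r(u)=\alpha_r(u)e^{-N'_r(u)/j}$ and
$$\Phi_r=\sum_u\phi_r(u)=\mathbb E[e^{-N'_r(A^*)/j}\mid\mathcal F_r].$$
Since $A_r$ and $A^*$ are conditionally independent and $\alpha_r\ge\phi_r$, Lemma 1 yields
$$\mathbb E[\Phi_{r+1}\mid\mathcal F_r]=\Phi_r-(1-e^{-1/j})\sum_{v\to u}\alpha_r(v)\phi_r(u)\le\Phi_r-\frac{\Phi_r^2}{4\beta j}.$$
By Jensen's inequality, the reciprocal of $\mathbb E[\Phi_{r+i}\mid\mathcal F_r]$ grows by at least $1/(4\beta j)$ per step. Thus $\mathbb E[\Phi_{r+i}\mid\mathcal F_r]\le4\beta j/(i+1)$.

Put $\ell=\lceil\log_2 2T\rceil$. The $r$-th summand of $V_j$ is at most $e\Phi_r$, so from any history the expected remaining sum is at most $11\beta j\ell$. The summands are also at most 1. Applying Markov's inequality at successive crossing times gives
$$\mathbb P\big(V_j\ge i(22\beta j\ell+1)\big)\le2^{-i}.$$
Take $i=2\ell$ and a union bound over $j\le T$. Since $V_0=0$ and $V_j\le T$, we obtain $\mathbb EV_k\le46\beta\ell^2\,\mathbb Ek+1$. By (2), Lemma 2 applies with $\lambda=400\beta\ell^2$ and $A=8(M^\pi+1)$. ∎

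### D Proof of Proposition 2

**Restricting the posterior.** Let $\hat\theta_u$ be the empirical mean of $u$, and define the interval
$$\Theta_u=\{\vartheta:N_t(u)\,\mathrm{kl}(\hat\theta_u,\vartheta)\le L\},$$
with $\Theta_u=[0,1]$ if $N_t(u)=0$. Let $\xi_t=\mathbb P(\exists u:\theta_u\notin\Theta_u\mid\mathcal F_t)$. Chernoff's bound, with a union bound over actions and sample sizes, gives $\mathbb E\xi_t\le2KTe^{-L}$.

We may assume $\xi_t<1$. Condition on $\mathcal F_t$ and on $\theta_u\in\Theta_u$ for all $u$. The means remain independent, and every probability differs by at most $\xi_t$ from its value given $\mathcal F_t$ alone. Under this law, let $b$ be the most likely best action, $w=\mathbb P(A^*\ne b)$ and $x=\mathbb P(C,\ g\ne A^*)$. It suffices to prove
$$w\le9x+64w\,\mathbb P(C^c).\tag{3}$$

**Erasing half of the new data.** Fix $u$. Let $P_\vartheta$ be the law of $h=\lfloor\delta N_t(u)\rfloor$ independent Bernoulli$(\vartheta)$ rewards. We claim that $\min_{\vartheta\in\Theta_u}P_\vartheta$ has total mass at least $1/2$.

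This is trivial for $h=0$. Otherwise, each likelihood is unimodal in $\vartheta$, so the minimum is attained at an endpoint of $\Theta_u$. The mass is therefore one minus the total variation distance between the two endpoint laws. The squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ is at most the KL divergence and is subadditive over products. Its square root is a metric that bounds total variation. The distance in question is thus at most $\sqrt{4Lh/N_t(u)}\le1/2$, proving the claim.

We can consequently generate the new rewards as follows. Draw $H\subseteq\mathcal K$ by fair coins independent of $\theta$. For $u\in H$, sample from the normalized minimum, which does not depend on $\theta_u$. For $u\notin H$, sample from the residual law.

Let $\theta'$ be an independent copy of $\theta$, and let $\theta''$ equal $\theta'$ on $H$ and $\theta$ elsewhere. Denote the best actions of $\theta,\theta',\theta''$ by $a,a',a''$. Then $(C,g,a'')$ has the same law as $(C,g,a)$, and $a'$ is independent of $(C,g,H)$.

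**Case $w\le1/8$.** The event $\{a'\ne b\}\cap\{a',b\in H\}$ has probability $w/4$ and implies $a''\ne b$. Hence
$$x\ge\frac w4-w\,\mathbb P(C^c\cup\{g\ne b\})\ge\frac w4-w\big(\mathbb P(C^c)+x+w\big).$$
This gives $w\le9x+8w\,\mathbb P(C^c)$.

**Case $w>1/8$.** By symmetry, with probability $\mathbb P(a\ne a')/2\ge w/2$ we have $a'\ne a$ and the best entry of $\theta'$ beats that of $\theta$. If also $a'\in H$, then $a''=a'\ne a$. Therefore
$$w/4\le\mathbb P(a\ne a'')\le2\,\mathbb P(g\ne a)\le2x+2\,\mathbb P(C^c).$$
Since $1<8w$, this implies (3). ∎

### E Proof of Theorem 3

**Lemma 3.** *For any $\mathcal F_t$-measurable rates, there is a random variable $\Xi\ge0$ with $\mathbb P(\Xi>z)\le Ke^{-z}$ such that TS-C satisfies $\Gamma_t\le4\beta(n_t+\Xi)$ for all $t$.*

*Proof.* Let $\Psi_t=\sum_ue^{-D_t(u)}$. Lemma 1, applied to the exploration distribution, gives
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t\Big(1-\frac{(1-e^{-1})\epsilon_t}{2\beta}\Big)\le\Psi_te^{-\epsilon_t/(4\beta)}.$$
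So $\Psi_te^{\Gamma_t/(4\beta)}$ is a supermartingale starting at $K$. Let $\Xi$ be the logarithm of its maximum. The claim follows from Ville's inequality and $\Psi_t\ge e^{-n_t}$. ∎

Let $W=\mathbb E\sum_tw_t$. Call round $r$ a *mismatch* if $\tilde A_r\ne B_r$. Let $k_t$ count the mismatches before round $t$, and put $k=k_{T+1}$. Then
$$\mathbb Ek\le2W+M^\pi.\tag{4}$$

**Comparing counts.** Fix $u$. Let $c_t$ count the rounds before $t$ that are not mismatches and in which $\pi$ observes $u$. Let $d_t$ count those among them in which TS-C explores.

Given the tapes, the seed of $\pi$, the past and $\tilde A_r$, round $r$ explores with probability at most $\delta/8$. Thus $\exp(d_t-\delta c_t/4)$ is a supermartingale. With probability at least $1-e^{-L}$, we have $d_t\le\delta c_t/4+L$ for all $t$. Since $N_t(u)\ge c_t-d_t$ and $N_t^\pi(u)\le k_t+c_t$, this gives
$$N_t^\pi(u)\le(1+\delta/2)N_t(u)+k_t+2L.\tag{5}$$

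Let $\Omega_0$ be the event that $\Xi\le L$ and (5) holds for all $u$ and $t$. Then $\mathbb P(\Omega_0^c)\le2Ke^{-L}$. Below, $\Omega_0^c$ and the terms $\xi_t$ contribute $O(KT^2e^{-L})=O(1)$ in total.

Call round $t$ *low* if $\Lambda_tw_t\le\delta/8$, and *high* otherwise. This is determined by $\mathcal F_t$. Split $W=W_{\rm low}+W_{\rm high}$ accordingly.

**Low rounds.** Let $C_t$ be the event that $N_t^\pi(u)\le(1+\delta)N_t(u)$ for all $u$. Include the seed of $\pi$ in $\mathcal F_t^+$. Simulating $\pi$ until it needs an unavailable reward determines whether $C_t$ holds and, if so, determines $B_t$. Proposition 2 therefore gives
$$W_{\rm low}\le9M^\pi+64\,\mathbb E\sum_{t\text{ low}}w_t\mathbb 1_{C_t^c}+O(1).$$

On $\Omega_0\cap C_t^c$, inequality (5) implies $n_t<2(k+2L)/\delta$. Hence $n_t+L\le y$, where $y=32L(k+3L)$. In a low round, $w_t=\epsilon_t/\Lambda_t$. So on $\Omega_0$,
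$$\sum_{t\text{ low}}w_t\mathbb 1_{C_t^c}\le\frac y{2^{12}L^2}\sum_t\frac{\epsilon_t}{y+\Gamma_t}\le\frac{2y\log(1+T)}{2^{12}L^2}\le\frac{k+3L}{256}.$$
The middle step telescopes, using $z\le2\log(1+z)$ on $[0,1]$. By (4),
$$W_{\rm low}\le W/2+O(M^\pi+L).\tag{6}$$

**High rounds.** Let $\tau_i$ be the $i$-th high round. Put $h=128\beta/\delta^2$ and $j=\lfloor(i-1)/h\rfloor$. The indices $i$ with $j<3L$ contribute $O(hL)$, so assume $j\ge3L$.

On $\{\tau_i=t\}$ we have $\Gamma_t\ge(i-1)\delta/8$. On $\Omega_0$, Lemma 3 then gives
$$\delta n_t/2\ge2j-L\ge j+2L.$$
By (5), every $s\le t$ with $k_s\le j$ satisfies $N_s^\pi(u)\le(1+\delta)N_t(u)$ for all $u$. For such $s$, the actions $B_1,\dots,B_s$ can be computed from $\mathcal F_t^+$.

Draw $R$ uniformly from $\{1,\dots,j\}$, independently of everything else. Simulate $\pi$ until the $R$-th mismatch or round $t$, whichever comes first, and guess its action in that round. If the simulation runs out of rewards, guess arbitrarily. This guess is $\mathcal F_t^+$-measurable, and the simulation succeeds on $\Omega_0\cap\{\tau_i=t\}$.

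Distinct values of $R$ refer to distinct mismatches. The probability that the $R$-th mismatch exists and is a mistake of $\pi$ is therefore at most $M^\pi/j$. Apply Proposition 2 with $C$ the sure event, and sum over the disjoint events $\{\tau_i=t\}\in\mathcal F_t$:
$$\mathbb E[w_{\tau_i};\tau_i\le T]\le\frac{9M^\pi}j+9\,\mathbb P(\tau_i\le T,\ B_{\tau_i}\ne A^*)+9\,\mathbb P(\Omega_0^c)+138\,\mathbb E[\xi_{\tau_i};\tau_i\le T].$$
Each value of $j$ arises from at most $h+1$ indices $i$, and the second terms sum to at most $9M^\pi$. Hence
$$W_{\rm high}=O\big(hL(M^\pi+1)\big)=O\big(\beta L^3(M^\pi+1)\big).\tag{7}$$

**Combining the bounds.** Since $W\le T$ is finite, (6) and (7) give $W=O(\beta L^3(M^\pi+1))$. On $\Omega_0$, Lemma 3 gives $\Lambda_t=O(\beta L^2)$. Therefore
$$M(\text{TS-C})\le\mathbb E\sum_t(2w_t+\epsilon_t)=O(\beta L^2W+1)=O\big(\beta^2L^5(M^\pi+1)\big).\qquad∎$$

### F Proof of Theorem 4

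Let $F(t)=\mathbb E\sum_{r\le t}w_r$, so that $M(\text{TS-C})\le3F(T)$. Fix $s$, and let $k$ count the rounds up to $s$ that explore or are mismatches. Then $\mathbb Ek\le3F(s)+M^\pi$. For $r>s$,
$$N_s^\pi(u)\le N_r(u)-D_r(u)+k.$$

Let $C_r$ be the event that $N_s^\pi(u)\le N_r(u)$ for all $u$. It is determined by $\mathcal F_r$ and the seed of $\pi$, and on it so are $B_1,\dots,B_s$. Guessing a uniformly random one of these actions shows that $\mathbb E[w_r;C_r]\le M^\pi/s$.

If $C_r$ fails, then $n_r<k$. Lemma 3, applied at the last such round, gives
$$\sum_{r>s}w_r\mathbb 1_{C_r^c}\le4\beta(k+\Xi)+1.$$
Since $\mathbb E\Xi\le1+\log K$, Lemma 2 applies with $\lambda=13\beta$ and $A=M^\pi+1+\log K$. ∎

### G Proofs of the Lower Bounds

Each construction has *risky* actions $u$. They are independently *high* with probabilities $\varepsilon_u$ summing to at most $1/2$, and *low* otherwise. A risky action is optimal whenever it is the only high one.

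The graphs depend on a uniformly random *secret probe*. It suffices to bound the loss averaged over this choice. Let $\mathbb P_0$ be the law given that no risky action is high, and $\mathbb P_u$ the law given that only $u$ is. Every nonnegative loss $Z$ satisfies
$$\mathbb EZ\ge\frac12\Big(\mathbb E_0Z+\sum_u\varepsilon_u\mathbb E_uZ\Big).\tag{8}$$

#### G.1 Proof of Theorem 5

Put $q=7\log d/d$, $n=\lfloor1/(4q)\rfloor-1$ and $\gamma=9\log d/n$. The actions are:

- two probes of mean 0;
- candidates $c_1,\dots,c_d$, each *good* (mean $1-1/T$) with probability $q$, and of mean 0 otherwise;
- a $d\times d$ grid of risky actions, with high mean 1, low mean $1-\gamma$ and $\varepsilon_u=d^{-4}$.

Each grid column is always a clique, so $\beta\le2d+2$. The remaining edges are as follows.

- In round 1, the secret probe is adjacent to every candidate.
- In the next $n$ rounds, $c_i$ is adjacent to row $i$.
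- Then come $d$ blocks of $n$ rounds. In block $j$, candidate $c_i$ is adjacent to column $j$ except for the entry $(i,j)$.

**With the graphs.** Play the secret probe. For the next $(d+1)n$ rounds, play the first candidate that showed a 1. This observes every grid action $n$ times. Afterwards, switch to the first grid action that showed only ones, if there is one.

There are three ways to fail: no candidate is good, the first good candidate shows 0, or a low grid action shows only ones. Each has probability at most $1/T$. Otherwise, mistakes after round 1 occur only during those $(d+1)n$ rounds, and only if some grid action is high. Thus
$$M^*\le3+1+d^{-2}(d+1)n\le5.$$

**Without the graphs.** Work under $\mathbb P_0$. With probability at least $1/2$, the first action is not the secret probe. In that case each of the first $n+1$ rounds observes at most one candidate, and a newly observed candidate is good with probability $q$.

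Let $E$ be the event that a good candidate exists but none is played in the first $n+1$ rounds. Then
$$\mathbb P_0(E)\ge\tfrac12-(n+1)q-\tfrac1T\ge\tfrac15.$$
On $E$, write $A^*=c_I$. Every round then observes at most one action of row $I$, and every round that observes one is a mistake.

Let $h=\lfloor d/(10\gamma)\rfloor$. Given the means, each observation of row $I$ is 0 with probability $\gamma$. By Markov's inequality, the first $h$ such observations contain $d$ zeros with probability at most $1/10$.

For a grid action $u$, let $E_u$ be the event that $u$ never shows 0 and is played at most $h$ times. We have shown that, with $\mathbb P_0$-probability at least $1/10$, either more than $h$ mistakes occur or some $E_u$ holds.

Histories in $E_u$ are at least as likely under $\mathbb P_u$ as under $\mathbb P_0$. Under $\mathbb P_u$ they contain at least $T-h$ mistakes. Since $d^{-4}(T-h)\ge h$, inequality (8) gives at least $h/20=\Omega(d^2/\log^2d)$ expected mistakes. ∎

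#### G.2 Proof of Theorem 6

Put $R=4d(d/2)^J$ and $n_j=R^j$. We first use an idealized model in which actions are ranked by scores.

There are two probes of score 0, a safe action of score 1, and a grid of risky actions with rows $0,\dots,J-1$ and $d$ columns. Low actions have score 0 and high actions have score 2. Earlier rows have smaller indices. An action in row $j$ has $\varepsilon_u=1/(4dn_j)$. Its first $n_j-1$ observations are independent of its score, and the $n_j$-th *unlocks* it by revealing the score.

Phase $j=0,\dots,J$ lasts $n_j$ rounds. The phases fit within the horizon because $2R^J\le(d/2)^{(J+2)^2}$. Each column is a clique, as are the three actions outside the grid, so $\beta\le d+1$. In phase 0, the secret probe is adjacent to row 0. In phase $j$, for $1\le j<J$, the safe action is adjacent to row $j$.

**With the graphs.** Play the secret probe, then the safe action until a high action is unlocked, and then the first high action. The expected number of mistakes is at most
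$$1+\sum_{j<J}\frac{2n_j}{4n_j}=1+\frac J2.$$

**Without the graphs.** Work under $\mathbb P_0$, on the event that round 1 misses the secret probe. This event has probability at least $1/2$. Let $Z_{-1}=0$, and let $Z_j$ be one plus the number of mistakes in phases $1,\dots,j$.

In phase $j$, the action adjacent to all of row $j$ is played $n_j-(Z_j-Z_{j-1})$ times. Every other observation of that row comes from a grid play, which observes exactly one of its entries. Unlocking all of row $j$ by the end of phase $j+1$ therefore requires
$$Z_{j+1}\ge d(Z_j-Z_{j-1}).$$
If this holds for all $j<J$, then $Z_1\ge d$, and induction gives $Z_{j+1}\ge(d/2)Z_j$. The policy then makes at least $Z_J-1\ge(d/2)^J$ mistakes.

Otherwise, some action $u$ in some row $j$ is still locked after phase $j+1$. This event has the same probability under $\mathbb P_u$ as under $\mathbb P_0$. On it, $u$ has been played fewer than $n_j$ times, so under $\mathbb P_u$ there are at least $n_{j+1}$ mistakes. Since $\varepsilon_un_{j+1}=(d/2)^J$, inequality (8) gives at least $\frac14(d/2)^J$ expected mistakes.

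**Realization with i.i.d. rewards.** We use the secret sharing scheme of Shamir (1979). For each action in row $j$, draw a uniform polynomial $f$ of degree less than $n_j$ over a prime field $\mathbb F$, subject to $f(0)$ being its score $s$. For the three other actions, take $f$ constant. Fix an injection $c:\mathbb F^2\to[1/4,1/2]$.

To generate a reward, draw $x$ uniformly from $\mathbb F\setminus\{0\}$ and put $c=c(x,f(x))$. Output $\frac12\pm c$ with probabilities $\frac12(1\pm\eta s/c)$. These rewards are i.i.d. given $f$ and have mean $\frac12+\eta s$, so the means are ordered as the scores are.

With distinct points $x$ and fair signs, the first $n_j-1$ rewards are independent of $s$, and the first $n_j$ determine it. This is the idealized model. As $|\mathbb F|\to\infty$ and $\eta\to0$, the total variation distance between the two models, on the scores and the first $T$ entries of all tapes, tends to zero. Expected mistakes therefore agree in the limit, uniformly over policies and graphs. The slack in the stated constants absorbs the error. ∎

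#### G.3 Proof of Proposition 3

Take a safe action of mean $1/2$ and a clique of $p$ probes of mean $1/2-1/p$. Add $n$ risky actions with high mean 1, low mean 0 and $\varepsilon_u=1/p$. The secret probe has an arc to every risky action, and there are no other arcs apart from self-loops.

Playing the secret probe once identifies $A^*$. This costs one mistake and expected regret at most $(n+1)/p$.

Now consider a policy without the graph, under $\mathbb P_0$. With probability at least $1/2$, the secret probe is not among the first $p/2$ distinct probes played. On that event, one of the following holds:

1. At least $p/2$ probes are played.
2. Every risky action is played.
3. Some risky action $u$ is never observed.

Each of the first two cases costs at least $n$ mistakes and regret at least $1/2$. The event that $u$ is never observed is equally likely under $\mathbb P_u$, where it costs $T$ mistakes and regret at least $T/2$. Since $\varepsilon_uT=p$, inequality (8) gives at least $n/4$ mistakes and regret at least $1/8$. ∎
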